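# Sharp Limits on the Global Convergence Rate of Adaptive Filters with Sector-Bounded Error Nonlinearities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast a stochastic gradient adaptive filter can converge from its worst initial condition when the gain of its error nonlinearity never exceeds that of least mean squares (LMS). Sharma, Sethares, and Bucklew bounded the rate of the averaged algorithm by the largest eigenvalue of the input covariance, whereas LMS achieves only the smallest. Their bound is shown to be sharp for all initial conditions at once. For every covariance and every rate below its largest eigenvalue, a bounded non-Gaussian input and a monotone Lipschitz nonlinearity are constructed for which the averaged error decays at that rate, from every starting point, until it reaches a fixed ball. The noise may have any bounded, continuous, symmetric, unimodal density with finite variance. For independent inputs, the same bound holds in mean square at all small fixed stepsizes. If the slope of the nonlinearity is also limited to that of LMS, the worst-case rate is at most the mean eigenvalue, and this is sharp for two taps. For Gaussian inputs it is at most the smallest eigenvalue.**

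## I. Introduction

ADAPTIVE filters of the LMS type converge slowly when the eigenvalues of the input covariance are widely spread. The usual remedies transform the input vector. Changing the cost function is not usually considered a remedy, since it only multiplies the LMS update by a scalar that depends on the current error.

Let $X_k\in\mathbb R^d$ be the input, $U_k$ the noise, and $W_k$ the parameter estimate error. If $f$ is the derivative of the cost function and $\mu>0$ is the stepsize, then

$$W_{k+1}=W_k-\mu f(W_k^TX_k+U_{k+1})X_k. \tag{1}$$

Put $g(z)=E[f(z+U_k)]$, and let $W(t)$ solve

$$\dot W=-E[g(W^TX_k)X_k],\qquad W(0)=W_0. \tag{2}$$

For monotone $f$ and stationary ergodic inputs, Sharma, Sethares, and Bucklew [1] proved that with probability one, for every $T>0$,

$$\lim_{\mu\to0}\ \max_{k\le T/\mu}\|W_k-W(k\mu)\|=0. \tag{3}$$

Let $R=E[X_kX_k^T]$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $q_1,\dots,q_d$. Under the sector condition $|g(z)|\le L^*|z|$, they also obtained [1, eq. (13)]

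$$\|W(t)\|\ge\|W_0\|e^{-L^*\lambda_dt}. \tag{4}$$

Their upper bounds on $\|W(t)\|$ involve $\lambda_1$ instead.

LMS attains (4) from $q_d$, but its worst-case rate is governed by $\lambda_1$. One might therefore expect that, for the worst initial condition, $\lambda_d$ can be replaced by $\lambda_1$ in (4). Otherwise, lowering the gain of LMS at certain error magnitudes would make it faster. This paper shows that this can happen, and that the speedup can approach the full eigenvalue spread $\lambda_d/\lambda_1$.

Earlier analyses do not exhibit this effect. The optimization of $f$ in [2] measures speed by $g'(0)$. In [3], a Gaussian assumption on the error reduces the effect of $f$ on the drift to a scalar multiplying $R$. A recent result for nonlinear shaping of gradients [4] shows that bounded-gain updates do not improve the asymptotic rate of gradient descent on quadratics, but it concerns the rate at the minimizer.

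The closest constructions come from linear control. In Leonov's work on the Brockett stabilization problem [5], a change of gain between long intervals of constant gain steers an unstable subspace onto a stable one. That idea is borrowed here. The mean eigenvalue is known to be the limit of stabilization by noise or by rotation [6], [7], and the volume argument used below is the classical one. In those works the system is linear and is modulated by a function of time. Equation (2) is an autonomous gradient flow of a convex function. Its only clock is the size of the error, so different trajectories experience different schedules, and all of them must be made fast.

Section II states the results, Section III applies them, and Section IV is a summary. The proofs are in the Appendices.

## II. Analysis

Let $d\ge2$, and rescale time so that $L^*=1$. The assumptions are as follows.

- A1) $f$ is odd, nondecreasing, and sign preserving.
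- A2) $\{X_k\}$ is stationary and ergodic, with zero mean, covariance $R$, and a marginal density.
- A3) $\{U_k\}$ is i.i.d. and independent of $\{X_k\}$, with a symmetric, bounded, continuous density $h$.
- A4) $g$ is continuously differentiable, $g'(0)>0$, and $|g(z)|\le|z|$.

For (3), further growth and moment conditions are imposed in [1]. They hold if $f$ is Lipschitz, $X_k$ is bounded, and $U_k$ has finite variance, as in the constructions below.

Let $T(B)$ be the longest time that a solution of (2) with $\|W_0\|\le B$ needs to enter the unit ball. Define the *worst-case rate*

$$\Gamma=\liminf_{B\to\infty}\frac{\log B}{T(B)}. \tag{5}$$

Any other ball about the origin gives the same $\Gamma$, because $E[g(w^TX_k)w^TX_k]$ is continuous and positive for $w\ne0$. LMS has $\Gamma=\lambda_1$, and (4) gives $\Gamma\le\lambda_d$ in general.

**Theorem 1:** Let $R$ be positive definite and let $0<\gamma<\lambda_d$. There exist a symmetric, compactly supported input density with covariance $R$, and constants $C,\mu_0>0$, with the following property.

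For each $z_0>0$ there is a Lipschitz $f$ satisfying A1, with $|f(z)|\le|z|$ everywhere and $f(z)=z$ for $|z|\le z_0$, such that for every unimodal noise satisfying A3 with variance $\sigma^2<\infty$, A4 holds and

$$\|W(t)\|\le C\left(e^{-\gamma t}\|W_0\|+z_0+\sigma\right)\quad\text{for all }W_0\text{ and }t\ge0. \tag{6}$$

In particular, $\Gamma\ge\gamma$. If the $X_k$ are also independent, then for all $\mu\le\mu_0$, $W_0$, and $k$,

$$\left(E\|W_k\|^2\right)^{1/2}\le C\left(e^{-\gamma\mu k}\|W_0\|+z_0+\sigma\right). \tag{7}$$

Thus, for no $R$ can the exponent in (4) be lowered, even if one asks for just one slow initial condition of each norm and allows an arbitrary prefactor. Improvements require further hypotheses or a short time interval.

**Theorem 2:** Assume A1–A4.

(a) If $g'\le1$, then $\Gamma\le\operatorname{tr}R/d$. More precisely, for all $B$ and $t$,

$$\max_{\|W_0\|\le B}\|W(t)\|\ge Be^{-t\operatorname{tr}R/d}. \tag{8}$$

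(b) If the law of $X_k$ is invariant under reflection in the hyperplane $q_1^\perp$, or if $g(z)/z$ has a limit as $z\to\infty$, then $\Gamma\le\lambda_1$.

(c) The solution with $W_0=Bq_1$ always satisfies $\|W(t)\|\ge B(1-\sqrt{\lambda_1t/2})$.

Part (a) applies whenever $f$ is 1-Lipschitz. For two taps it is sharp.

**Theorem 3:** Let $d=2$ and let $R$ be positive definite. For every $0<\gamma<\operatorname{tr}R/d$, the conclusions of Theorem 1 hold with a 1-Lipschitz $f$. The same is true for even $d$ if $R$ has two eigenvalues, each of multiplicity $d/2$.

The mechanism behind Theorem 1 is as follows. The nonlinearity is essentially the identity, apart from flat pieces at widely separated scales. Between those scales the filter behaves like LMS, and a slow trajectory loses its component along $q_d$. On a flat piece, the main part of the input produces almost no update, and some large inputs of very small total power take over. They move the slow trajectory exactly into an invariant subspace that contains $q_d$ and has one dimension fewer. Consequently, no trajectory can be slow more than $d-1$ times.

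*Comment:* These examples establish limits and are not proposed as designs. The input and $f$ are constructed together, and the input is not required to come from a delay line. Close to the origin, the worst-case rate is always $g'(0)\lambda_1$. A large dynamic range is also unavoidable: Theorem 2(c) at $t=1/(2\lambda_1)$ forces $C\ge\frac12e^{\gamma/(2\lambda_1)}$ in (6).

## III. Applications

### A. Gaussian Inputs

A zero-mean Gaussian law has the reflection symmetry in Theorem 2(b). For Gaussian inputs, therefore, no nonlinearity satisfying A1 and A4 has a better worst-case rate than LMS. An analysis that assumes Gaussian inputs cannot detect the effect in Theorem 1.

### B. Signed Error, Dual Sign, and Dead Zone Algorithms

For these algorithms $g(z)/z$ has a limit at infinity. When they are scaled to satisfy A4, they have $\Gamma\le\lambda_1$ for every input. Exceeding $\lambda_1$ requires a gain that keeps oscillating as the error grows.

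### C. Optimum Nonlinearities

The design problem of [2], as discussed in [1], compares nonlinearities through $g'(0)$ and $E[f(U_k)^2]$. Suppose the noise in Theorem 1 is supported in $[-z_0,z_0]$. Then $f$ has the same values of these two quantities as LMS, and hence the same small-stepsize covariance in [1, eq. (12)]. It also has the same sector constant. Its worst-case rate can nevertheless exceed that of LMS by any factor below $\lambda_d/\lambda_1$.

## IV. Summary

For a given covariance $R$, the supremum of the worst-case rate under A1–A4 is as follows.

| Class | Supremum of $\Gamma$ |
|---|---|
| All inputs and nonlinearities | $\lambda_d$ |
| All inputs, $g'\le1$ | At most $\operatorname{tr}R/d$, with equality for $d=2$ |
| Gaussian inputs | $\lambda_1$ |

Whether equality holds in the second row for every $R$ when $d\ge3$ is not settled here.

## Appendix I

This Appendix reduces the constructions to a deterministic problem. Coordinates are taken in the basis $q_1,\dots,q_d$.

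A *pair* $(\psi,\nu)$ consists of an odd nondecreasing function with $|\psi(z)|\le|z|$ and a finite measure on $\mathbb R^d$ with bounded support. Its *second moment* is $\int xx^Td\nu$, and its *potential* is

$$J(w)=\int\Psi(w^Tx)\,\nu(dx),\qquad\Psi(z)=\int_0^z\psi(u)\,du.$$

Its trajectories solve $\dot w\in-\partial J(w)$. That is, for almost every $t$,

$$\dot w=-\int\psi(w^Tx)\,x\,\nu(dx),$$

where at a jump $\psi$ may take any value between its one-sided limits. Measures act additively, so one may speak of the velocity contributed by a part of $\nu$.

For a finite convex function with a minimizer, trajectories exist, are unique, and are Lipschitz in $t$. The distance between two trajectories is nonincreasing [8], and each trajectory converges to a minimizer [9]. In particular, $\|w(t)\|$ is nonincreasing here. Three further facts will be used.

*Comparison:* Suppose $|J-\tilde J|\le\Delta$ on a ball about the origin containing $w(0)$ and $\tilde w(0)$. The subgradient inequality gives

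$$\tfrac12\tfrac{d}{dt}\|w-\tilde w\|^2\le J(\tilde w)-J(w)+\tilde J(w)-\tilde J(\tilde w)\le2\Delta,$$

and so

$$\|w(t)-\tilde w(t)\|\le\|w(0)-\tilde w(0)\|+2\sqrt{\Delta t}. \tag{9}$$

*Invariance:* If $P$ is an orthogonal projection and $J(Pw)\le J(w)$ for all $w$, then the range of $P$ is invariant. Indeed, $\frac12\frac d{dt}\|w-Pw\|^2\le J(Pw)-J(w)\le0$. If $J$ is even in each coordinate, this applies to every coordinate subspace.

*Radial speed:* If the second moment is $R$ and $\psi(z)\ge az$ for $z\ge0$, then

$$a\lambda_1\le-\tfrac{d}{dt}\log\|w\|\le\lambda_d. \tag{10}$$

**Lemma 1:** Suppose all trajectories of a pair with second moment $R$ satisfy

$$\|w(t)\|\le C'e^{-\gamma't}\|w(0)\|. \tag{11}$$

Then the conclusions of Theorem 1 hold for every $0<\gamma<\gamma'$. If $\psi$ is 1-Lipschitz, so is $f$.

*Proof:* Let $\nu$ have mass $m$. Draw $x$ from $\nu/m$ and put $X^0=\pm\sqrt m\,x$, with an independent fair sign. Then $X^0$ has covariance $R$. The trajectories for its law are the functions $w(t)/\sqrt m$, so (11) still holds.

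Let $Y$ be independent of $X^0$ and uniform on a centered solid ellipsoid with covariance $R$. For $0<\delta<1$, set

$$X=\sqrt{1-\delta^2}\,X^0+\delta Y,\qquad\psi_\delta(z)=\frac1\delta\int_{1-\delta}^1\psi(\xi z)\,d\xi.$$

Then $X$ has a symmetric, compactly supported density with covariance $R$. The function $\psi_\delta$ is $1/\delta$-Lipschitz, and is 1-Lipschitz if $\psi$ is. Since $\psi((1-\delta)z)\le\psi_\delta(z)\le\psi(z)$ for $z\ge0$, these two changes alter the potential by $O(\delta)\|w\|^2$.

Choose $T$ with $C'e^{-\gamma'T}\le e^{-\gamma T}/4$. By (9), $\delta$ can be fixed so that every trajectory of the new pair has $\|w(T)\|\le\frac12e^{-\gamma T}\|w(0)\|$. Define the odd function $f$ by

$$f(z)=\max\{\psi_\delta(z),\min(z,z_0)\},\qquad z\ge0.$$

It has the form required in Theorem 1. The derivative $g'=f'*h$ is bounded and continuous, and $g'(0)>0$ because $h(0)>0$. For $z\ge0$, unimodality gives

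$$z-g(z)=\int_0^\infty(u-f(u))\,[h(u-z)-h(u+z)]\,du\ge0.$$

Thus A4 holds.

Below, $c$ denotes constants independent of $z_0$, $W_0$, $\mu$, and the noise. Since $|g-\psi_\delta|\le z_0+\sigma/\delta$, Gronwall's inequality gives

$$\|W(T)\|\le\tfrac12e^{-\gamma T}\|W_0\|+c(z_0+\sigma).$$

Iterating this bound proves (6).

For independent inputs, (1) is the Euler scheme for the globally Lipschitz equation (2), plus martingale differences with conditional second moment at most $c\mu^2(\|W_k\|^2+\sigma^2)$. Let $n=\lceil T/\mu\rceil$ and $\mu\le1$. The discrete Gronwall inequality gives

$$\left(E\|W_k-W(k\mu)\|^2\right)^{1/2}\le c\sqrt\mu\,(\|W_0\|+\sigma),\qquad k\le n.$$

For small $\mu$, it follows that $(E\|W_n\|^2)^{1/2}\le e^{-\gamma\mu n}\|W_0\|+c(z_0+\sigma)$. The Markov property and Minkowski's inequality allow this to be iterated, proving (7). ∎

The next lemma makes several measures act one after another. Let $\psi_0$ be either of the threshold functions

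$$z\,\mathbf 1_{\{|z|>1\}}\qquad\text{or}\qquad\operatorname{sgn}(z)(|z|-1)_+.$$

The minimizers for a pair $(\psi_0,\nu_k)$ form the convex set

$$Z_k=\{w:|w^Tx|\le1\text{ for all }x\in\operatorname{supp}\nu_k\}.$$

Let $\Pi_kw$ be the limit of its trajectory from $w$. The flow maps are 1-Lipschitz, so $\Pi_k$ is 1-Lipschitz and convergence is uniform on compact sets. Trajectories stop on entering $Z_k$, which contains a ball about the origin. Hence $\Pi_kw\ne0$ for $w\ne0$.

Let $\nu_0$ be the law of $\sqrt d\,R^{1/2}\Theta$, with $\Theta$ uniform on the unit sphere. Its second moment is $R$. For any $\psi$, its potential depends only on $w^TRw$, so its velocity is $-\rho(w)Rw$ for a scalar $\rho(w)\ge0$. Consequently, $\Pi_0$ maps the exterior of the ellipsoid $Z_0$ to $\partial Z_0$, preserves the signs of coordinates, and does not increase $|w_d|/\|w\|$. Put

$$c_1=1+\int\|x\|\,d\nu_0,\qquad c_0=1+c_1/\lambda_1.$$

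A *chain* is a list $\nu_0,\nu_1,\dots,\nu_n$ starting with this $\nu_0$, in which every odd-numbered member is a *sphere*. This means that $\nu_k$ is uniform on a centered sphere so large that the ball $Z_k$ lies in the interiors of $Z_0,\dots,Z_{k-1}$. The velocity of a sphere points toward the origin for every $\psi$. Write $\Pi^k=\Pi_k\circ\dots\circ\Pi_0$. From now on, $\delta>0$ is always so small that each of these balls, enlarged by $\delta$, still lies in the same interiors.

**Lemma 2:** Fix a chain, $\delta$, $K>0$, and $0<\eta\le1$. Choose $p_0\in(1/2,1)$ sufficiently close to 1. Then choose $p_1,\dots,p_n,a>0$ in this order, each sufficiently small. There exist a measure $\nu=\nu_*+\sum_kp_k\nu_k$ and times $t_0<\dots<t_n$ such that the following hold.

(i) The second moment of $\nu$ is $R$, and

$$\int(\|x\|+\|x\|^2)\,d(\nu-p_0\nu_0)\le\eta. \tag{12}$$

The measure $\nu_*$ consists of atoms of norm $1/K$. They lie on the coordinate axes if every $\nu_k$ has a diagonal second moment.

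(ii) Let $\bar x$ be the largest norm in the support of $\nu$. If $|\psi-\psi_0|\le a$ on $[0,K\bar x]$, then every trajectory of $(\psi,\nu)$ with $\|w(0)\|\le K$ satisfies

$$\|w(t_k)-\Pi^kw(0)\|\le\delta,\qquad0\le k\le n.$$

*Proof:* For small $p_1,\dots,p_n$, the matrix

$$S=(1-p_0)R-\sum_{k\ge1}p_k\int xx^Td\nu_k$$

is positive definite. Take an orthonormal eigenbasis $v_j$ of $S$, with eigenvalues $s_j$, and give $\nu_*$ mass $K^2s_j$ at $v_j/K$. Its contribution to (12) is at most $(K+1)(1-p_0)\operatorname{tr}R$. This proves (i), and also gives $\int\|x\|d\nu\le c_1$.

Let $\delta'=\delta/(2n+2)$. Once $p_k$ is fixed, choose $T_k$ so that at time $T_k$ the flow of $(\psi_0,p_k\nu_k)$ is within $\delta'$ of $\Pi_k$ on the ball of radius $K$. Put $t_k=T_0+\dots+T_k$.

Consider the trajectory of this flow from $\Pi^{k-1}w(0)$, where $\Pi^{-1}$ denotes the identity. It stays in $Z_0\cap\dots\cap Z_{k-1}$. For odd $k$, it starts in that convex set and moves toward the origin. For even $k>0$, it stays in the ball $Z_{k-1}$. Along this trajectory, zero is therefore a subgradient of all the earlier potentials, and of the potential of $\nu_*$. So it is also a trajectory of $(\psi_0,\nu_*+\sum_{l\le k}p_l\nu_l)$.

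On the ball of radius $K$, the potential of this last pair differs from that of $(\psi,\nu)$ by at most

$$aKc_1+\tfrac12K^2\sum_{l>k}p_l\int\|x\|^2d\nu_l.$$

The later choices make this smaller than $\delta'^2/(4T_k)$. By (9), each stage adds at most $2\delta'$ to the error, which proves (ii). ∎

Finally, let $\nu$ be as in Lemma 2 and let $r\le\min(1,a/\bar x)$. Suppose that $|\psi(z)-z|\le1$ on $[0,aN]$ and $\|w(0)\|\le rN$. Then $\|\dot w+Rw\|\le c_1$, so

$$\|w(t)-e^{-Rt}w(0)\|\le c_0-1. \tag{13}$$

In particular,

$$|w_d(t)|\le c_0\qquad\text{for }t\ge(\log N)/\lambda_d. \tag{14}$$

## Appendix II

This Appendix proves Theorem 1 by establishing (11) with $\gamma'$ arbitrarily close to $\lambda_d$. Take $\psi_0(z)=z\mathbf 1_{\{|z|>1\}}$, and define

$$V_i=\operatorname{span}(q_1,\dots,q_i,q_d),\qquad0\le i\le d-1.$$

For $1\le i\le d-1$, let $E_i=\partial Z_0\cap\operatorname{span}(q_1,\dots,q_i)$.

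### A. The Chain

Start with $\nu_0$. For $i=d-1,d-2,\dots,1$ in turn, append four measures:

1. a sphere;
2. a *tilt*, with mass 1 at $A(q_d+2q_i)$ and mass 2 at $A(q_d-q_i)$;
3. a sphere;
4. a *trap*, with unit masses at $A'(q_j\pm Mq_i)$ for $j\in I_i=\{1,\dots,i-1,d\}$.

The constants $A,M,A'$ depend on $i$ and are chosen below.

All these measures have diagonal second moments. For every $\psi$, their potentials are even in each coordinate, except for the tilts. For a tilt, convexity gives $\Psi(u+2v)+2\Psi(u-v)\ge3\Psi(u)$. Hence projection onto any $V_l$ increases none of the potentials, and each $V_l$ is invariant for any positive combination of them.

*Choice of the tilt:* The limit maps preceding the $i$th tilt send $\operatorname{span}(q_1,\dots,q_i)\setminus\{0\}$ into itself, since the earlier tilts fix that subspace pointwise. They therefore send $E_i$ to a compact subset $C_i$ of it. Choose $A$ so that $A\|w\|\ge1$ on $C_i$.

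The limit map of the tilt sends no point of $C_i$ to the axis $\mathbb Rq_i$. This is clear if $w_j\ne0$ for some $j<i$, since that coordinate does not move. Otherwise, put $(u,v)=A(w_d,w_i)$. Up to sign, the initial point is $(0,v)$ with $v\ge1$. The two arguments of $\psi_0$ are $u+2v$ and $u-v$. The flow is linear and diagonal until it reaches $(0,1)$. It then follows the segment $(0,1)-s(1,2)$, along which the arguments are $2-5s$ and $-1+s$. It stops at $(-1/5,3/5)$, which is off the axis.

*Choice of the trap:* After the next sphere, the image of $E_i$ is a compact set $C_i'\subset V_i$ on which

$$m_i(w)=\max_{j\in I_i}|w_j|$$

is positive. Choose $M\ge2$, and then $A'$, so that on $C_i'$

$$m_i(w)>4|w_i|/M,\qquad A'm_i(w)>2. \tag{15}$$

Also take $A'$ so large that $(2\sqrt d+M)/A'$ is less than the radius of the ball belonging to the sphere just appended.

### B. The Pair

Choose $\delta$ so that, for every $i$, (15) holds within distance $2\delta$ of $C_i'$. Let

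$$\mathcal G=\{w:\|w\|=K,\ |w_d|\le c_0\}. \tag{16}$$

Choose $K>2c_0$ so large that $Z_0$ lies in the open ball of radius $K$, and $\Pi_0(\mathcal G\cap V_i)$ lies within $\delta$ of $E_i$ for every $i\ge1$. This is possible because $\Pi_0$ does not increase $|w_d|/\|w\|$. Note that $\mathcal G\cap V_0$ is empty.

Apply Lemma 2 with $\eta=1$. Require in addition that $a<1/6$ and that, for every trap $\nu_k$,

$$ac_1+K\sum_{l>k}p_l\int\|x\|^2d\nu_l<p_kA'/6. \tag{17}$$

Choose $r\le\min(1,a/\bar x)$ so that the ball of radius $r$ lies in every $Z_k$. For $\Lambda>\max(K/r,1/a)$, define the odd function $\psi$ on $z>0$ by

$$\psi(z)=\begin{cases}a\Lambda^j,&a\Lambda^j\le z\le\Lambda^j\text{ for some }j\in\mathbb Z,\\ z,&\text{otherwise.}\end{cases}$$

It is nondecreasing, with $\psi(\Lambda z)=\Lambda\psi(z)$ and $az\le\psi(z)\le z$ for $z\ge0$. On $[0,a\Lambda]$, which contains $[0,K\bar x]$, it satisfies $|\psi(z)-z|\le1$ and $|\psi-\psi_0|\le a$. None of the earlier choices depends on $\Lambda$, and every $V_i$ is invariant for $(\psi,\nu)$.

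### C. Loss of a Dimension

**Lemma 3:** A trajectory starting in $\mathcal G\cap V_i$ enters $V_{i-1}$ no later than the time at which its norm reaches $r$.

*Proof:* Let $\nu_k$ be the $i$th trap. By Lemma 2, $w(t_{k-1})$ is within $2\delta$ of $C_i'$, so it satisfies (15). From then on, $w$ stays within $\delta$ of the ball $Z_{k-1}$. Set

$$y=A'm_i(w),\qquad z=A'M|w_i|,\qquad\phi=y-\max\{1+2z/M^2,\ 4z/M^2\}.$$

By (15), $\phi(t_{k-1})>0$. Let $\tau$ be the first subsequent time at which $y+z\le1$, that is, at which $w\in Z_k$. This occurs no later than arrival at radius $r$. It suffices to show that $z$ vanishes at some time in $[t_{k-1},\tau]$.

Suppose it does not. Then $\phi(\tau)<0$. A contradiction follows if $\dot\phi>0$ at almost every time in $(t_{k-1},\tau)$ at which $\phi<0$. At such a time,

$$y-z<1<y+z,\qquad\text{so}\qquad\psi(y+z)=y+z,\quad\psi(y-z)\le a.$$

For almost every $t$, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of any member attaining it. So $\dot\phi$ may be computed using one maximizing index $j\in I_i$ and one maximizing term in the definition of $\phi$.

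Consider first the trap. Its contribution to $\dot y$ is

$$-p_kA'^2[\psi(y+z)+\psi(y-z)]\ge-p_kA'^2(y+z+a).$$

By monotonicity of $\psi$, each pair of its atoms contributes a nonpositive amount to $\dot z$. The pair with index $j$ contributes at most $-p_kA'^2M^2(y+z-a)$. Hence the trap contributes at least

$$p_kA'^2[-(y+z+a)+2(y+z-a)]>p_kA'^2/2$$

to $\dot\phi$.

Consider next the sphere $\nu_{k-1}$. If the maximizing term is $4z/M^2$, then the expression being differentiated is homogeneous in $w$ and negative. A velocity toward the origin then makes a nonnegative contribution. Otherwise $z\le M^2/2$ and $y<2$. Since $w\in V_i$, the choice of $A'$ then places $w$ in the interior of $Z_{k-1}$, and $|\psi(w^Tx)|\le a$ on the support of this sphere.

The bound $|\psi(w^Tx)|\le a$ also holds on the supports of $\nu_*,\nu_0,\dots,\nu_{k-2}$. Thus the velocity not yet accounted for, including that of the later measures, has norm at most the left side of (17). Each linear expression used to compute $\dot\phi$ has gradient of norm at most $3A'$. This velocity therefore changes $\dot\phi$ by less than $p_kA'^2/2$, and $\dot\phi>0$. ∎

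### D. The Rate

A *passage* is the part of a trajectory between radii $r\Lambda^{j+1}$ and $r\Lambda^j$. Multiplication by $\Lambda$ maps trajectories to trajectories, so each passage may be rescaled to have $j=0$. Call it *slow* if it takes more than $(\log\Lambda)/\lambda_d$ to reach radius $K$.

By (14), a slow passage meets $\mathcal G$. By Lemma 3, it lowers the least index $i$ for which $w\in V_i$. The $V_i$ are invariant, so a trajectory has at most $d-1$ slow passages.

By (10), every passage, or part of one, lasts at most $(\log\Lambda)/(a\lambda_1)$. A passage that is not slow lasts at most $(\log\Lambda)/\lambda_d+D$, where $D=\log(K/r)/(a\lambda_1)$. Therefore (11) holds, with a constant independent of the trajectory, for

$$\gamma'=\frac{\log\Lambda}{(\log\Lambda)/\lambda_d+D}.$$

Since $D$ does not depend on $\Lambda$, this tends to $\lambda_d$ as $\Lambda\to\infty$. Lemma 1 completes the proof. ∎

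## Appendix III

This Appendix proves Theorem 2. Equation (2) is the gradient flow of the even convex function

$$J(w)=E\int_0^{w^TX_k}g(u)\,du,\qquad0\le J(w)\le\tfrac12w^TRw.$$

(a) The Hessian is $E[g'(w^TX_k)X_kX_k^T]$, which lies between $0$ and $R$. By Liouville's formula, the time-$t$ map multiplies volumes by at least $e^{-t\operatorname{tr}R}$. The image of the ball of radius $B$ therefore fits in no ball of radius less than $Be^{-t\operatorname{tr}R/d}$.

(b) Under the reflection symmetry, $J$ is invariant under $w\mapsto2q_1q_1^Tw-w$. The axis $\mathbb Rq_1$ is then invariant. On this axis $w^T\nabla J(w)\le\lambda_1\|w\|^2$, so $\Gamma\le\lambda_1$.

If instead $g(z)/z\to L\le1$, then $\nabla J(w)=LRw+o(\|w\|)$ as $\|w\|\to\infty$. For $L=0$ this gives $\Gamma=0$. For $L>0$, let $P$ project onto the eigenspace of $\lambda_1$. Outside a large ball, trajectories cannot leave the cone $\|w-Pw\|\le\|Pw\|$. In that cone, $\frac d{dt}\log\|Pw\|=-L\lambda_1+o(1)$. Hence $\Gamma\le L\lambda_1$.

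(c) We have $\int_0^t\|\dot W\|^2ds\le J(W_0)\le\lambda_1B^2/2$. The Cauchy–Schwarz inequality gives $\|W(t)-W_0\|\le B\sqrt{\lambda_1t/2}$. ∎

## Appendix IV

This Appendix proves Theorem 3. It suffices to obtain (11) for $d=2$ with a 1-Lipschitz $\psi$. The even-dimensional case follows by adding copies of $\nu$ supported in orthogonal planes, since the flow then decouples. If $\lambda_1=\lambda_2$, take $\psi(z)=z$ and $\nu=\nu_0$.

Otherwise, put $\Delta=\lambda_2-\lambda_1$. Fix $\beta>1$, and choose $0<\epsilon<\min(\lambda_1,\Delta/4)$ with

$$\Delta+\epsilon<\beta(\Delta-2\epsilon). \tag{18}$$

A Lipschitz flow cannot merge trajectories exactly. Instead, they will be brought close together during a slow phase and then steered near $q_2$ for a fast phase.

### A. The Pair

Take $\psi_0(z)=\operatorname{sgn}(z)(|z|-1)_+$, and let $\mathcal C=\{w:w_1\ge\|w\|/4\}$. For a single atom at $x$, the limit map is within $1/\|x\|$ of orthogonal projection onto $x^\perp$.

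Form the chain consisting of $\nu_0$, a sphere, an atom, a sphere, an atom, and a sphere. Take the first atom orthogonal to the line at angle $\pi/3$ from $q_1$, and the second orthogonal to the line at angle $2\pi/3$. Successive projection onto these lines sends both positive coordinate axes to the ray at angle $2\pi/3$. If the atoms have large enough norm, $\Pi_5\circ\dots\circ\Pi_1$ therefore sends the points of $\partial Z_0$ on those two half-axes into the interior of $-\mathcal C$. Choose $\delta$ so that the closed $2\delta$-neighborhoods of both images lie in that interior.

Let $\mathcal G^+$ and $\mathcal G^-$ be the parts of (16) with $w_1>0$ and $w_1<0$. Take $K>2c_0$ so large that the open ball of radius $K$ contains $Z_0$, and $\Pi_0\mathcal G^+$ lies within $\delta$ of the point of $\partial Z_0$ on the positive $q_1$ axis. Parts B and D require $K$ to be large and $\eta$ to be small in terms of $R$ and $\epsilon$ only. With these choices, apply Lemma 2, with $a<1$. Choose $r\le\min(1,a/\bar x)$ smaller than the norms of all points in the two neighborhoods above.

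For large $T$, put

$$b=e^{\lambda_2T},\qquad\ell=e^{\beta\lambda_1T},\qquad\Lambda=b\ell.$$

For $s\in[a,1]$, let $\psi$ be odd and continuous, with slope 0 on the intervals

$$[a\Lambda^j,\Lambda^j]\quad\text{and}\quad[sb\Lambda^j,b\Lambda^j],\qquad j\in\mathbb Z,$$

and slope 1 elsewhere on $(0,\infty)$. Then $\psi(\Lambda z)=\Lambda\psi(z)$, and $\psi(z)\ge az/2$ for $z\ge0$ when $T$ is large.

One period of a trajectory passes through the radii

$$r\Lambda,\quad Kb,\quad rb,\quad K,\quad r.$$

Call the part from $r\Lambda$ to $Kb$ the *slow range*, and the part from $rb$ to $K$ the *fast range*. Estimates (13) and (14) apply in the fast range with $N=b$. After lengths are divided by $b$, they apply in the slow range with $N=\ell$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and are uniform in $s$ and in the trajectory.

### B. Crossing a Flat Piece

*Claim:* A trajectory that is at radius $K$, either in $\mathcal G^+$ or within $\delta$ of $Kq_2$, lies in $-\mathcal C$ at radius $r$. If $s=a$, the same holds with all lengths multiplied by $b$.

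By Lemma 2, the trajectory is in $-\mathcal C$ at time $t_5$, with norm greater than $r$. It remains to show that it stays in this cone. The last sphere acts radially and can be ignored. On the supports of all other parts of $\nu$ we now have $|w^Tx|<1$. On $[0,1]$, $\psi(z)=\min(z,a)+o(1)$ uniformly.

For the limiting nonlinearity, $p_0\nu_0$ has velocity $-\rho(w)Rw$ with $\rho(w)\|w\|\ge c\min(\|w\|,a)$, where $c>0$ depends only on $R$. Since $\lambda_1<\lambda_2$, its inward normal component on the boundary of $-\mathcal C$ is at least $c'\min(\|w\|,a)$, with $c'=c'(R)>0$. By (12), the remaining velocity has norm at most $\eta\min(\|w\|,a)$. Take $\eta<c'$. For large $T$, the field then points strictly inward at all the radii concerned. The case $s=a$ is identical after rescaling, and the claim follows.

### C. Choice of $s$

Consider a trajectory that starts in $\mathcal C$ at radius $rN$, in a range where (13) applies. Its first coordinate needs time at least $(\log N)/\lambda_1-O(1)$ to fall to $K$. For large $N$, (13) and (14) therefore show that it meets the circle of radius $K$ in $\mathcal G^+$.

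Let $w^*$ be the trajectory from $r\Lambda q_1$. If $s=1$, the preceding observation with $N=\Lambda$ shows that $w^*$ meets $\mathcal G^+$. If $s=a$, it meets $b\mathcal G^+$, lies in $-\mathcal C$ at radius $rb$ by Part B, and then meets $\mathcal G^-$.

The crossing of the circle of radius $K$ is transversal by (10), so it depends continuously on $s$. Fix a value of $s$ for which the crossing point is $Kq_2$ or $-Kq_2$.

### D. Attraction to $w^*$

Work in either range, rescaled so that $\psi'=1$ on $(1,aN)$. If $\|u\|,\|v\|\le rN$ and $\|u\|\ge K$, then

$$\nabla J(u)-\nabla J(v)=H(u-v),\qquad\|H-R\|\le\epsilon. \tag{19}$$

To see this, let $H$ be the integral of $xx^T$ weighted by the difference quotient of $\psi$ between $v^Tx$ and $u^Tx$, taken to be 1 if they coincide. The quotient lies in $[0,1]$. It falls short of 1 by at most the fraction of the segment $[u,v]$ on which $|w^Tx|\le1$. Only a fraction $O(K^{-1/2})$ of that segment lies in the ball of radius $\sqrt K$, and $\nu_0\{x:|w^Tx|\le1\}\to0$ as $\|w\|\to\infty$. So $\nu_0$ contributes at most $\epsilon/2$ to $\|H-R\|$ if $K$ is large. The rest contributes at most $\eta$, which may be taken below $\epsilon/2$.

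Let $w$ be any trajectory that lies in $\mathcal C$ at radius $r\Lambda$. Shift time so that $w$ and $w^*$ first reach the line $w_1=Kb$ at time 0. By (13), each has by then spent at least $\beta T-O(1)$ in the slow range.

The backward difference $Y(t)=w(-t)-w^*(-t)$ satisfies $\dot Y=H(t)Y$ and $Y_1(0)=0$. By (19) and $4\epsilon<\Delta$, it stays in the cone $|Y_1|\le|Y_2|$. In that cone, $|Y_2|$ grows at rate at least $\lambda_2-2\epsilon$. Since $\|Y\|\le2rb\ell$,

$$\|w(0)-w^*(0)\|=O\left(be^{-\beta(\Delta-2\epsilon)T}\right)=o(b).$$

This distance never increases afterward. By (10), $w^*$ takes at least $T-O(1)$ to go from radius $rb/2$ to radius $K$. During that time, (19) contracts the distance at rate at least $\lambda_1-\epsilon$. The final distance is therefore

$$O\left(e^{[\Delta+\epsilon-\beta(\Delta-2\epsilon)]T}\right)=o(1)$$

by (18). Near the circle of radius $K$, the speed is bounded above and the radial speed is bounded below, independently of $T$. For large $T$, it follows that $w$ crosses this circle within $\delta$ of $\pm Kq_2$, with $|w_2|>c_0$.

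### E. The Rate

Suppose a trajectory starts a period in $\mathcal C\cup(-\mathcal C)$. By Part D, oddness, and (14), its fast range lasts at most $T$. By Part B, it starts the next period in $\mathcal C\cup(-\mathcal C)$ as well.

If any trajectory has a fast range lasting more than $T$, then it meets $\mathcal G$ by (14). By Part B, it starts the next period in $\mathcal C\cup(-\mathcal C)$. Each trajectory therefore has at most one fast range lasting more than $T$.

Every slow range lasts at most $\beta T$, by (13). By (10), the two remaining parts of a period take time $O(1)$, and the exceptional period and any incomplete periods take a time bounded independently of the trajectory. Thus (11) holds with

$$\gamma'=\frac{(\lambda_2+\beta\lambda_1)T}{(1+\beta)T+O(1)}.$$

Taking $\beta$ close to 1 and then $T$ large brings this arbitrarily close to $(\lambda_1+\lambda_2)/2$. Lemma 1 completes the proof. ∎
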